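\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Nb}{\overline{N}}
\DeclareMathOperator{\conv}{conv}

\title{Gaussian smoothed Lagrangian methods for constrained convex
optimization: acceleration and cutting planes at additive cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a convex function $f$ with $L$-Lipschitz gradient
over a simple set of diameter $D$, subject to $m$ linear constraints $Gu+g=0$.
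The objective is accessed through values and gradients only, the set through
projections, and $G$ through matrix-vector products. Patrascu, Necoara and
Tran-Dinh showed that an adaptive augmented Lagrangian method finds an
$\epsilon$-optimal solution with $\Oh(D\norm{G}\norm{x^*}/\epsilon)$ projections
and gradients, up to lower order terms, where $x^*$ is an optimal multiplier.
We give a deterministic method that needs $\Oh(1+D\sqrt{L/\epsilon})$ gradients,
as if there were no constraints, and
\[
\Oh\Big(D\sqrt{L/\epsilon}+\big(1+(D\norm{G}_q/\epsilon)^{q/(q+1)}\big)
\log\log(4+\norm{x^*})\Big)
\]
projections and products, for every Schatten norm $\norm{G}_q$,
$1\le q\le\infty$. This is $\Oh(\epsilon^{-2/3})$ for the Frobenius norm and
$\Oh(\epsilon^{-1/2})$ for the nuclear norm. The Schatten term can also be
replaced by $m\log^2(2+D\norm{G}/\epsilon)$, which is added to the accelerated
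term instead of multiplying it. For bounded multipliers, the gradient and
projection counts are simultaneously optimal on every Schatten ball. These are
oracle bounds: between oracle calls the method evaluates Gaussian integrals,
whose arithmetic cost is not counted.
\end{abstract}

\section{Introduction}
Many models in control, network optimization and signal processing ask for the
minimum of a smooth convex function over the intersection of a simple set with
an affine subspace. One can project onto the simple set, but not onto the
intersection. The linear constraints are therefore moved into the objective by
multipliers or penalties, and a method is judged by the number of gradients and
projections that it uses.

For inexact augmented Lagrangian (AL) methods this number has been studied in
\cite{LanMon,AybIye,PNT,Xu21,BurLia,SGW}, among others. Patrascu, Necoara and
Tran-Dinh \cite{PNT} obtained $\Oh(1/\epsilon)$ projections without knowing the
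size of an optimal multiplier. Gradient sliding \cite{Lan16,LanOuy} reduces the
number of gradients to $\Oh(1/\sqrt\epsilon)$, but keeps $\Oh(1/\epsilon)$
projections. The order $1/\epsilon$ cannot be improved if only the spectral norm
of the constraint matrix is bounded \cite{OuyXu}. When there are few
constraints, one can instead run a cutting-plane method on the multipliers
\cite{Xu22,UKKL}. Each cut then requires the solution of a smooth subproblem, so
the number of cuts multiplies the cost of an accelerated gradient method.

The purpose of this paper is to make these two costs add, using no proximal
mapping of the objective. The difficulty is that acceleration averages its
points with prescribed weights, while a cutting-plane method recovers a primal
solution with weights that are known only at the end. We join the two through
one potential function. It is a doubly smoothed Lagrangian in which the
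maximization over the dual variables is replaced by a Gaussian integral. The
potential is as smooth as the objective, which permits acceleration, and one
cut lowers it by a fixed amount, however large the constraint matrix is.

\medskip\noindent\textbf{Our contributions.}
The estimates involve a quantity $\Nb$, defined in Section~\ref{sec:prelim} from
the singular values of $G$. It satisfies
$\Nb(\theta)\le4(\norm{G}_q/\theta)^{q/(q+1)}$ for all $q\in[1,\infty]$, and
$\Nb(\theta)=\Oh(m\log^2(2+\norm{G}/\theta))$.
\begin{itemize}
\item[$(a)$] For a fixed penalty parameter $\rho$, our Gaussian Smoothed
Lagrangian (GSL) method with restarts reaches accuracy $\delta$ with
$\Oh(1+D\sqrt{L/\delta})$ gradients and
$\Oh(1+D\sqrt{L/\delta}+\Nb(\delta/(\rho D)))$ projections
(Theorem~\ref{th:fixed}).
\item[$(b)$] Our main result, Theorem~\ref{th:main}, concerns an adaptive variant
that needs no bound on the multiplier $x^*$. It finds an $\epsilon$-optimal
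solution, in the sense of \cite{PNT}, with $\Oh(1+D\sqrt{L/\epsilon})$ gradients
and
$\Oh(D\sqrt{L/\epsilon}+(1+\Nb(\epsilon/D))\log\log(4+\norm{x^*}))$ projections.
\item[$(c)$] We show that the dependence on $L$, $D$, $\epsilon$ and $\norm{G}_q$
cannot be improved by any deterministic method (Theorem~\ref{th:lower}), and we
compare our estimates with earlier ones.
\end{itemize}

\noindent\textbf{Paper organization.}
Section~\ref{sec:prelim} states the problem and develops the Gaussian smoothing.
Section~\ref{sec:gsl} treats a fixed penalty parameter and
Section~\ref{sec:adaptive} the adaptive variant. Section~\ref{sec:lower} proves
the lower bound. Section~\ref{sec:compare} discusses related results and the
origin of the tools that we use.

\medskip\noindent\textbf{Notations.}
Vector norms are Euclidean, and $P_U$ is the projection onto $U$. The singular
values of $G$ are $\sigma_1\ge\sigma_2\ge\cdots$, extended by zeros. We write
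$\norm{G}_q=(\sum_i\sigma_i^q)^{1/q}$ and $\norm{G}=\norm{G}_\infty=\sigma_1$,
and read $q/(q+1)$ as $1$ for $q=\infty$. We set $\ln_+t=\max\{0,\ln t\}$, and
$\log$ has base two. All constants in $\Oh(\cdot)$ are absolute.

\section{Problem formulation and preliminaries}\label{sec:prelim}
Our problem is
\begin{equation}\label{problem}
f^*=\min_{u\in U}\{f(u):\ Gu+g=0\},
\end{equation}
where $G\in\rset^{m\times n}$ is nonzero and $g\in\rset^m$. We write
$r(u)=Gu+g$. The following assumption holds throughout.

\begin{assumption}\label{ass}
$(i)$ The set $U\subset\rset^n$ is compact and convex, its diameter is at most
$D>0$, and \eqref{problem} is feasible.
$(ii)$ The function $f:\rset^n\to\rset$ is convex and $\nabla f$ is Lipschitz
continuous with constant $L>0$.
\end{assumption}

Let $u^*$ be a solution of \eqref{problem}. An optimal multiplier is a vector
$x^*$ with $f(u)+\ip{x^*}{r(u)}\ge f^*$ on $U$. Unlike \cite{PNT}, we do not
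require one to exist, and we put $\norm{x^*}=\infty$ if there is none. The
optimality criterion is that of \cite{PNT}.

\begin{definition}\label{def:opt}
A point $u\in U$ is \emph{$\epsilon$-optimal} if $f(u)-f^*\le\epsilon$ and
$\norm{r(u)}\le\epsilon$.
\end{definition}

We count evaluations of the pair $(f,\nabla f)$, which we call gradients,
projections onto $U$, and products with $G$ or $G^T$. Computations on the
answers already received are exact and are not counted.

For $\theta>0$, let $N(\theta)$ be the unique $N>0$ such that
$\sum_i\ln_+(\sigma_i/(N\theta))=N$. The left side is nonincreasing in $N$, so
\begin{equation}\label{eq:N}
N\ge N(\theta)\quad\Longleftrightarrow\quad
\sum_i\ln_+\frac{\sigma_i}{N\theta}\le N .
\end{equation}
We also define $\Nb(\theta)=\sum_{j\ge0}N(2^j\theta)$.

\begin{lemma}\label{lem:N}
The function $N$ is nonincreasing, and $N(\theta/c)\le cN(\theta)$ for $c\ge1$.
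Moreover, $\log(2+\norm{G}/\theta)=\Oh(1+\Nb(\theta))$. For every
$q\in[1,\infty]$ and every integer $k\ge0$,
\begin{equation}\label{eq:Nbounds}
\Nb(\theta)\le4\Big(\frac{\norm{G}_q}{\theta}\Big)^{\frac q{q+1}},\qquad
\Nb(\theta)=\Oh\Big(\frac{\sigma_{k+1}}\theta+(k+1)
\log^2\Big(2+\frac{\norm{G}}\theta\Big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from \eqref{eq:N}. If $\theta\le\sigma_1$, then
$N(\theta)>1/2$ because $\ln2>1/2$, and this gives the third claim. Since
$N(\theta)>0$, we have $N(\theta)\le\sigma_1/\theta$. For finite $q$, the
inequality $\ln_+t\le t^q$ gives $N(\theta)\le(\norm{G}_q/\theta)^{q/(q+1)}$.
Summing a geometric series proves the first bound in \eqref{eq:Nbounds}.
Finally, \eqref{eq:N} gives
$N(\theta)\le1+\sigma_{k+1}/\theta+k\ln_+(\sigma_1/\theta)$. Apply this to the
terms of $\Nb(\theta)$ with $2^j\theta\le\sigma_1$. The other terms sum to at
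most $2$.
\end{proof}

Gradient information will be stored as upper models. A pair
$(v,b)\in\rset^n\times\rset$ is an \emph{upper model} if
$f(u)\le b+\frac L2\norm{u-v}^2$ for all $u$. By the descent lemma, one gradient
at a point $u$ provides the upper model
\[
Q(u)=\Big(u-\tfrac1L\nabla f(u),\ f(u)-\tfrac1{2L}\norm{\nabla f(u)}^2\Big).
\]
The upper models form a convex set, since they are defined by the convex
inequalities $f(v+d)\le b+\frac L2\norm{d}^2$, $d\in\rset^n$.

Information about $U$ and the constraints will be stored in a function $\psi$ of
the dual variable $\omega=(p,x)\in\rset^n\times\rset^m$, which is a minimum of
finitely many affine functions. Given $\kappa,\mu>0$, let $\gamma$ be the
Gaussian probability measure with density proportional to
$\exp(-\frac\kappa{2L}\norm{p}^2-\frac{\kappa\mu}2\norm{x}^2)$, and define
\begin{equation}\label{eq:H}
H_\psi(v)=\frac1\kappa\ln\int
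\exp\big(\kappa[\psi(\omega)-\ip pv]\big)\,d\gamma(\omega).
\end{equation}
Let $\nu_v$ be the probability measure obtained by normalizing the integrand in
\eqref{eq:H}, and let $\bar\omega=(\bar p,\bar x)$ be its mean. To interpret
\eqref{eq:H}, take $\psi(\omega)=\min_j\{\ip p{u_j}+\ip x{r(u_j)}\}$. As
$\kappa\to\infty$, $H_\psi(v)$ tends to the minimum of
$\frac L2\norm{u-v}^2+\frac1{2\mu}\norm{r(u)}^2$ over $\conv\{u_j\}$, so we
recover the usual quadratic smoothing. We keep $\kappa$ finite in order to have
property $(ii)$ below. The proof uses Pr\'ekopa's theorem \cite{Pre}, which says
that marginals of log-concave functions are log-concave.

\begin{lemma}\label{lem:H}
$(i)$ The function $H_\psi$ is convex and differentiable,
$\nabla H_\psi(v)=-\bar p$, and
\[
H_\psi(v')\le H_\psi(v)-\ip{\bar p}{v'-v}+\tfrac L2\norm{v'-v}^2
\qquad\forall v'\in\rset^n.
\]
$(ii)$ If $A$ is affine and
$A(\bar\omega)-\ip{\bar p}v-\frac1{2L}\norm{\bar p}^2\le H_\psi(v)-\frac1\kappa$,
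then $H_{\min\{\psi,A\}}(v)\le H_\psi(v)-\frac1{4\kappa}$.
\end{lemma}

\begin{proof}
$(i)$ Convexity and the gradient formula are standard properties of a
logarithmic Laplace transform. Completing the square shows that
$\exp(\kappa[H_\psi(v)-\frac L2\norm{v}^2])$ is a constant multiple of
\[
\int\exp\Big(\kappa\Big[\psi(\omega)-\tfrac1{2L}\norm{p+Lv}^2
-\tfrac\mu2\norm{x}^2\Big]\Big)\,d\omega .
\]
The integrand is log-concave in $(\omega,v)$. Hence
$H_\psi-\frac L2\norm{\cdot}^2$ is concave, which gives the inequality.

$(ii)$ Let $\E$ be the expectation under $\nu_v$. Jensen's inequality gives
\[
\E\Big[\frac\kappa L\ip{\bar p}p-\ln\frac{d\nu_v}{d\gamma}\Big]
\le\ln\int e^{\kappa\ip{\bar p}p/L}\,d\gamma=\frac\kappa{2L}\norm{\bar p}^2 .
\]
Since $\ln(d\nu_v/d\gamma)=\kappa[\psi-\ip pv-H_\psi(v)]$, this means
$H_\psi(v)\le\E\psi-\ip{\bar p}v-\frac1{2L}\norm{\bar p}^2$. The concave function
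$W=\psi-A$ therefore satisfies $\E W\ge1/\kappa$.

We now use a known form of Gr\"unbaum's argument \cite{Gru}. The function
$\Gamma(t)=\nu_v(W\ge t)$ is log-concave by Pr\'ekopa's theorem. As for any
random variable, $\nu_v(\Gamma(W)\le a)\le a$ for $a\in[0,1]$, so
$\E\ln\Gamma(W)\ge-1$. Jensen's inequality yields $\Gamma(\E W)\ge1/e$, and thus
$\nu_v(W\ge1/\kappa)\ge1/e$. Consequently
\[
e^{\kappa[H_{\min\{\psi,A\}}(v)-H_\psi(v)]}=\E\,e^{-\kappa\max\{W,0\}}
\le1-e^{-1}(1-e^{-1})<e^{-1/4}.\qedhere
\]
\end{proof}

The error of the smoothing will be controlled by two facts about a centered
Gaussian vector $(X_0,\dots,X_S)$. The first is the Khatri--\v{S}id\'ak
inequality \cite{Kha,Sid}: for any $a_i>0$,
\begin{equation}\label{eq:sidak}
\Prob(|X_i|\le a_i\ \forall i\le S)\ge
\Prob(|X_i|\le a_i\ \forall i<S)\;\Prob(|X_S|\le a_S).
\end{equation}
The second is a small ball estimate. It does not require independent increments.

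\begin{lemma}\label{lem:chain}
Let $X_{-1}=0$ and $V_i=\E(X_i-X_{i-1})^2$. Then, for every $s>0$,
\[
-\ln\Prob\Big(\max_{0\le i\le S}|X_i|\le s\Big)\le
S+1+\frac1{s^2}\sum_{i=0}^SV_i .
\]
\end{lemma}

\begin{proof}
Call the probability $P$. Let $Y=X+\xi$, where $\xi$ is independent of $X$ and
uniform on $[-s,s]^{S+1}$. The density of $Y$ is even and log-concave, so its
maximum is its value $P/(2s)^{S+1}$ at zero. Hence the differential entropy of
$Y$ is at least $-\ln P+(S+1)\ln(2s)$. The map
$Y\mapsto(Y_0,Y_1-Y_0,\dots,Y_S-Y_{S-1})$ has determinant one and preserves
entropy. Its $i$-th coordinate has variance at most $V_i+2s^2/3$. Entropy is
subadditive, and a Gaussian maximizes it for a given variance. Therefore
\[
-\ln P\le\sum_{i=0}^S\frac12\ln\Big(\frac{\pi e}3\Big(1+\frac{3V_i}{2s^2}\Big)\Big)
\le\sum_{i=0}^S\Big(1+\frac{V_i}{s^2}\Big).\qedhere
\]
\end{proof}

\section{Gaussian smoothed Lagrangian method}\label{sec:gsl}
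Fix $\rho>0$, and let $h(u)=\rho\norm{r(u)}$ and $F=f+h$. We first describe a
procedure that reduces a bound $8s$ on $F(u^0)-f^*$ to $7s$. Given $u^0\in U$ and
$s>0$, set
\begin{gather*}
\theta=\frac s{\rho D},\qquad N=N(\theta),\qquad
K=\Big\lceil D\sqrt{L/s}\Big\rceil,\qquad B=1+\lceil N/K\rceil,\qquad M=KB,\\
\alpha=\frac{sK}{D^2},\qquad\beta=\frac{sM}{D^2},\qquad\kappa=\frac{16M}s,\qquad
\mu=\frac s{\rho^2},\qquad\lambda=F(u^0)-6s .
\end{gather*}
Note that $K+N\le M\le2K+N$, $\alpha\ge L/K$ and $\beta=\alpha B$.

The procedure maintains the function $\psi$, a finite set $\mathcal B$ of upper
models, and two proximal centers $y$ and $z$. Its \emph{master problem} is the
convex problem
\begin{equation}\label{eq:master}
\Phi=\min\{b+H_\psi(v):\ (v,b)\in\conv\mathcal B\}.
\end{equation}
Solving it means computing $\Phi$, a minimizer $(v,b)$, and the mean
$(\bar p,\bar x)$ of $\nu_v$. This needs no oracle call.

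\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{GSL$(f,u^0,\rho,s)$ Algorithm}

\smallskip
\textbf{Initialization:} Set $y=z=u^0$, $\mathcal B=\{Q(u^0)\}$ and
$\psi(\omega)=\ip p{u^0}+h(u^0)$.

\textbf{Iterations:}
\begin{enumerate}
\item Solve \eqref{eq:master}. Set $\Phi^\circ=\Phi$, $u^\circ=v+\bar p/L$,
$\hat u=u^\circ+(y-u^\circ)/K$ and $y^+=y$. Add $Q(\hat u)$ to $\mathcal B$, and
let $l(u)=f(\hat u)+\ip{\nabla f(\hat u)}{u-\hat u}$.
\item Solve \eqref{eq:master}. If $\Phi<\lambda+2s$, go to Step 5. Otherwise, if
$\Phi<\Phi^\circ-s/K$, or if $B$ serious steps have been made since the last
visit to Step 1, set $y=y^+$ and go to Step 1.
\item Let $\mathcal L(u)=l(u)+\ip{\bar x}{r(u)}+\frac\alpha2\norm{u-y}^2$.
Compute
\[
u^+=\arg\min_{u\in U}\big\{\mathcal L(u)+\tfrac\beta2\norm{u-z}^2\big\},
\qquad c=\tfrac\beta4\norm{u^+-z}^2 .
\]
\item If $\mathcal L(u^+)+c\ge\lambda$, make a \emph{serious step}: set $z=u^+$
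and add $(u^+-y)/B$ to $y^+$. Otherwise make a \emph{null step}: replace
$\psi(\omega)$ by $\min\{\psi(\omega),\ip p{u^+}+\ip x{r(u^+)}+c\}$.
If $M+1$ serious steps have been made in total, \textbf{return} $u^0$.
If not, go to Step 2.
\item Let $C$ be the convex hull of $u^0$ and the points $u^+$ of all null steps.
Let $\tilde u$ minimize $h(u)+\frac L2\norm{u-v}^2$ over $C$. \textbf{Return}
whichever of $\tilde u$ and $u^0$ has the smaller value of $F$.
\end{enumerate}
\textbf{End}}}
\end{center}

Step 3 is the single projection
$u^+=P_U\big((\alpha y+\beta z-\nabla f(\hat u)-G^T\bar x)/(\alpha+\beta)\big)$.
Steps 3 and 4 use one product with $G^T$, one with $G$, and no new gradient. The
minimization in Step 5 uses only stored points and residuals. An \emph{outer
iteration} runs from one visit to Step 1 to the next visit, or to termination.

Initially $H_\psi(v)=h(u^0)+\frac L2\norm{u^0-v}^2$, so $\Phi=F(u^0)$. The value
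$\Phi$ never increases, because $\mathcal B$ grows and $\psi$ decreases. To a
solution of the master problem we associate the affine function
\[
a(u)=b+\ip{\bar p}{u-v}-\tfrac1{2L}\norm{\bar p}^2 .
\]
Its slope $\bar p$ need not be a gradient of $f$, and it changes with every cut.
The next lemma is the key step of the analysis. It shows that one gradient
controls $a$ until the potential has dropped by $s/K$, no matter how many cuts
are made in the meantime.

\begin{lemma}\label{lem:transfer}
Whenever Step 3 is reached,
\[
a(u)\le l(u)+\tfrac\alpha2\norm{u-y}^2+s\qquad\forall u\in\rset^n .
\]
\end{lemma}

\begin{proof}
Let $E=l-a$. This is an affine function with slope $d=\nabla f(\hat u)-\bar p$.
The optimality condition of \eqref{eq:master} is
$b'-\ip{\bar p}{v'}\ge b-\ip{\bar p}v$ for all $(v',b')\in\mathcal B$. For
$(v',b')=Q(\hat u)$ it becomes
\begin{equation}\label{eq:E1}
E(\hat u)\ge\tfrac1{2L}\norm{d}^2 .
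\end{equation}
Let $H=H_\psi$, and let $H^\circ,v^\circ,b^\circ,p^\circ$ be the corresponding
objects at the last visit to Step 1. Put
$v'=u^\circ-\bar p/L=v^\circ+(p^\circ-\bar p)/L$. Since $H\le H^\circ$,
Lemma~\ref{lem:H}$(i)$ gives
\[
H(v)-\ip{\bar p}{v'-v}\le H(v')\le H^\circ(v')
\le H^\circ(v^\circ)+\tfrac1{2L}\big(\norm{\bar p}^2-\norm{p^\circ}^2\big).
\]
Substituting $H(v)=\Phi-b$ and $H^\circ(v^\circ)=\Phi^\circ-b^\circ$, we obtain
\[
b^\circ+\tfrac1{2L}\norm{p^\circ}^2\le a(u^\circ)+\Phi^\circ-\Phi .
\]
As $(v^\circ,b^\circ)$ is an upper model, the left side is at least
$f(u^\circ)\ge l(u^\circ)$. The test in Step 2 now gives
\begin{equation}\label{eq:E2}
E(u^\circ)\le\Phi^\circ-\Phi\le s/K .
\end{equation}
Since $y=K\hat u-(K-1)u^\circ$, inequalities \eqref{eq:E1} and \eqref{eq:E2}
imply $E(y)\ge\frac K{2L}\norm{d}^2-s$. Hence
\[
E(u)\ge\tfrac K{2L}\norm{d}^2+\ip d{u-y}-s\ge-\tfrac L{2K}\norm{u-y}^2-s,
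\]
and $L/K\le\alpha$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:count}
The GSL Algorithm terminates after at most $5K+3$ gradients, $256M+1$ null steps
and $257M+2$ projections.
\end{lemma}

\begin{proof}
Let $A$ be the affine function added in a null step. By
Lemma~\ref{lem:transfer} and the tests in Steps 4 and 2,
\begin{align*}
b+A(\bar\omega)-\ip{\bar p}v-\tfrac1{2L}\norm{\bar p}^2
&=a(u^+)+\ip{\bar x}{r(u^+)}+c\\
&\le\mathcal L(u^+)+c+s<\lambda+s\le\Phi-s .
\end{align*}
We have $\Phi=b+H_\psi(v)$ and $s\ge1/\kappa$, so Lemma~\ref{lem:H}$(ii)$ shows
that the step lowers $\Phi$ by at least $1/(4\kappa)$. The algorithm continues
only while $\Phi$ lies in $[\lambda+2s,F(u^0)]$, an interval of length $4s$. Thus
there are at most $16\kappa s+1=256M+1$ null steps. There are at most $M+1$
serious steps by construction.

Every outer iteration except the last either lowers $\Phi$ by more than $s/K$
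within this interval, or contains $B$ of the first $M$ serious steps. There are
at most $4K$ of the first kind and $M/B=K$ of the second. Each outer iteration
uses one gradient, and two more are used at $u^0$ and $\tilde u$.
\end{proof}

Next we bound the error of the smoothing. This is the only place where the
singular values of $G$ enter the analysis of the procedure.

\begin{lemma}\label{lem:error}
Let $z_0=u^0,z_1,\dots,z_S$ be the successive values of $z$. Suppose that Step 5
is reached and that $\sum_{i=1}^S\norm{z_i-z_{i-1}}^2\le4D^2$. Then
$F(\tilde u)\le\Phi+3s$.
\end{lemma}

\begin{proof}
Since Step 5 is reached, $S\le M$. Let $u_j$, $c_j$ and $z_{i(j)}$ be the values
of $u^+$, $c$ and $z$ at the $j$-th null step. For $\omega=(p,x)$, define
$X(u)=\ip p{u-u^0}+\ip x{r(u)}$. Consider the symmetric set
\[
\Omega=\big\{\omega:\ |X(z_i)|\le s\ \ \forall i,\quad
|X(u_j)-X(z_{i(j)})|\le s+c_j\ \ \forall j\big\}.
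\]
We first prove that
\begin{equation}\label{eq:mass}
-\ln\gamma(\Omega)\le4M .
\end{equation}
Obtain a Gaussian measure $\gamma'$ from $\gamma$ as follows: for each $i$ with
$\sigma_i>N\theta$, multiply the standard deviation of $x$ along the $i$-th left
singular vector of $G$ by $N\theta/\sigma_i$. By \eqref{eq:N},
$d\gamma'/d\gamma\le\prod_i\max\{1,\sigma_i/(N\theta)\}\le e^N$ everywhere. Hence
$\gamma(\Omega)\ge e^{-N}\gamma'(\Omega)$. Under $\gamma'$, the covariance
matrices of $p+G^Tx$ and of $G^Tx$ have norm at most
\[
\frac L\kappa+\frac{N^2\theta^2}{\kappa\mu}
\le\frac{s^2(K^2+N^2)}{16MD^2}\le\frac{s^2M}{16D^2}=\frac{s\beta}{16}=:\tau^2 .
\]
So $X(u)-X(u')=\ip{p+G^Tx}{u-u'}$ has variance at most $\tau^2\norm{u-u'}^2$, and
$X(u^0)=\ip{G^Tx}{u^0-u^*}$ has variance at most $\tau^2D^2$.
Lemma~\ref{lem:chain} gives
\[
-\ln\gamma'\big(|X(z_i)|\le s\ \forall i\big)\le S+1+\frac{5\tau^2D^2}{s^2}
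\le M+1+\frac{5M}{16}.
\]
With $d_j=\norm{u_j-z_{i(j)}}$ we have
$s+c_j=s+\beta d_j^2/4\ge\sqrt{s\beta}\,d_j=4\tau d_j$. Each remaining constraint
of $\Omega$ therefore holds with $\gamma'$-probability at least
$1-e^{-8}\ge\exp(-2e^{-8})$. Applying \eqref{eq:sidak} once for each null step
and using Lemma~\ref{lem:count}, we get
\[
-\ln\gamma(\Omega)\le N+M+1+\frac{5M}{16}+2e^{-8}(256M+1)\le4M,
\]
which is \eqref{eq:mass}.

Now let $\tilde p=L(\tilde u-v)$. By the optimality of $\tilde u$, there is
$\tilde x$ with $\norm{\tilde x}\le\rho$ and
$\ip{\tilde x}{r(\tilde u)}=h(\tilde u)$ such that
$\ip{\tilde p+G^T\tilde x}{u-\tilde u}\ge0$ on $C$. Equivalently,
\[
\ip{\tilde p}u+\ip{\tilde x}{r(u)}\ge\ip{\tilde p}{\tilde u}+h(\tilde u)
\qquad\forall u\in C .
\]
Put $\tilde\omega=(\tilde p,\tilde x)$. On $\Omega$ we have $X(u_j)+c_j\ge-2s$
for all $j$. Also $h(u^0)\ge\ip{\tilde x}{r(u^0)}$. Checking each affine piece of
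$\psi$, we find
\[
\psi(\tilde\omega+\omega)\ge\ip{\tilde p}{\tilde u}+h(\tilde u)-2s+\ip p{u^0}
\qquad\forall\omega\in\Omega .
\]
Restrict the integral \eqref{eq:H} to $\tilde\omega+\Omega$. The density of
$\gamma$ at $\tilde\omega+\omega$ equals its density at $\omega$, times
$\exp(-\frac\kappa{2L}\norm{\tilde p}^2-\frac{\kappa\mu}2\norm{\tilde x}^2)$,
times the exponential of a linear function of $\omega$. By symmetry,
$\int_\Omega e^{\ell}\,d\gamma=\int_\Omega\cosh\ell\,d\gamma\ge\gamma(\Omega)$ for
every linear $\ell$. Therefore
\begin{align*}
H_\psi(v)&\ge h(\tilde u)+\ip{\tilde p}{\tilde u-v}-\tfrac1{2L}\norm{\tilde p}^2
-2s-\tfrac\mu2\norm{\tilde x}^2+\tfrac1\kappa\ln\gamma(\Omega)\\
&\ge h(\tilde u)+\tfrac L2\norm{\tilde u-v}^2-2s-\tfrac s2-\tfrac s4 .
\end{align*}
Add $b$ to both sides and recall that $(v,b)$ is an upper model.
\end{proof}

\begin{theorem}\label{th:stage}
The GSL$(f,u^0,\rho,s)$ Algorithm uses $\Oh(K)$ gradients and $\Oh(K+N)$
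projections and products. For every $w\in U$ with $r(w)=0$, its output
$u^1\in U$ satisfies
\[
F(u^1)-f(w)\le\max\{F(u^0)-f(w)-s,\ 7s\}.
\]
\end{theorem}

\begin{proof}
The counts follow from Lemma~\ref{lem:count}. Since $F(u^1)\le F(u^0)$, we may
assume that $F(u^0)-f(w)>7s$, that is, $\lambda-f(w)>s$. The objective in Step 3
is $(\alpha+\beta)$-strongly convex, and
$\mathcal L(w)\le f(w)+\frac\alpha2\norm{w-y}^2$. Hence
\[
\mathcal L(u^+)+2c-f(w)\le\tfrac\alpha2\big(\norm{w-y}^2-\norm{w-u^+}^2\big)
+\tfrac\beta2\big(\norm{w-z}^2-\norm{w-u^+}^2\big).
\]
In a serious step the left side is at least $s+c$. We sum over all $S$ serious
steps. The terms with $\beta$ telescope. An outer iteration has $j\le B$ serious
points $u^+_1,\dots,u^+_j$, and at its end
$y^+=(1-j/B)y+B^{-1}\sum_iu_i^+$. By convexity,
\[
\sum_{i=1}^j\big(\norm{w-y}^2-\norm{w-u_i^+}^2\big)\le
B\big(\norm{w-y}^2-\norm{w-y^+}^2\big),
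\]
so the terms with $\alpha$ telescope over the outer iterations. We obtain
\[
Ss+\frac\beta4\sum_{i=1}^S\norm{z_i-z_{i-1}}^2\le\frac{\alpha B+\beta}2D^2
=\beta D^2=Ms .
\]
Thus $S\le M$, so the algorithm ends in Step 5, and
$\sum_i\norm{z_i-z_{i-1}}^2\le4D^2$. Lemma~\ref{lem:error} now gives
$F(u^1)\le\Phi+3s<\lambda+5s=F(u^0)-s$.
\end{proof}

We now restart the procedure. Given $\Delta,\delta>0$, let
$I=\max\{0,\lceil\log_{8/7}(\Delta/\delta)\rceil\}$. By
$\mathrm{Restart}(f,u,\Delta,\delta)$ we mean $I$ successive runs of GSL, with
$s_i=\frac\delta7(\frac87)^i$ for $i=I-1,\dots,0$. The first run starts at $u$,
and each later run starts at the previous output. By Theorem~\ref{th:stage}, if
$F(u)-f(w)\le\Delta$ for a feasible $w$, then the final point $u'$ satisfies
$F(u')-f(w)\le\delta$. To avoid spending gradients while the penalty term is
still large, we first apply this to a linearization of $f$.

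\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{R-GSL$(\rho,\delta)$ Algorithm}

\smallskip
\textbf{Initialization:} Let $\bar u=P_U(0)$ and
$f_0(u)=f(\bar u)+\ip{\nabla f(\bar u)}{u-\bar u}$.
\begin{enumerate}
\item Set $u'=P_U\big(\bar u-\frac{D^2}\delta\nabla f(\bar u)\big)$.
\item Set $u''=\mathrm{Restart}\big(f_0,\,u',\,\delta/2+h(u'),\,\delta/2\big)$.
\item \textbf{Return}
$\mathrm{Restart}\big(f,\,u'',\,(\delta+LD^2)/2,\,\delta\big)$.
\end{enumerate}
\textbf{End}}}
\end{center}

\begin{theorem}\label{th:fixed}
Let $\rho,\delta>0$. The R-GSL$(\rho,\delta)$ Algorithm returns $u\in U$ with
\begin{equation}\label{eq:fixed}
f(u)+\rho\norm{Gu+g}\le f^*+\delta .
\end{equation}
Besides the gradient at $\bar u$, it uses $\Oh(D\sqrt{L/\delta})$ gradients. The
number of projections and products is
\[
\Oh\Big(1+D\sqrt{L/\delta}+\Nb\Big(\frac\delta{\rho D}\Big)\Big).
\]
\end{theorem}

\begin{proof}
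The point $u'$ minimizes $f_0(u)+\frac\delta{2D^2}\norm{u-\bar u}^2$ over $U$, so
$f_0(u')\le f_0(u^*)+\delta/2$. The function $f_0$ satisfies
Assumption~\ref{ass}$(ii)$. Taking $w=u^*$, Step 2 therefore gives
$f_0(u'')+h(u'')\le f_0(u^*)+\delta/2$. Since $0\le f-f_0\le LD^2/2$ on $U$, we
get $F(u'')-f^*\le(\delta+LD^2)/2$. Step 3 then gives \eqref{eq:fixed}.

Let $\theta_0=\delta/(\rho D)$. In both Steps 2 and 3,
$s_i\ge\frac\delta{14}(\frac87)^i$. Using $(8/7)^6>2$ and Lemma~\ref{lem:N}, we
have for each of these steps
\[
\sum_iD\sqrt{L/s_i}=\Oh\big(D\sqrt{L/\delta}\big),\qquad
\sum_iN\Big(\frac{s_i}{\rho D}\Big)\le84\,\Nb(\theta_0).
\]
Step 2 uses no gradient of $f$. Because $h(u')\le\rho\norm{G}D$, it makes
$\Oh(\log(2+\norm{G}/\theta_0))=\Oh(1+\Nb(\theta_0))$ runs, which accounts for
the rounding in $K$. Step 3 makes no run if $LD^2\le\delta$. Otherwise all its
tolerances satisfy $s_i\le LD^2$, so $K\le2D\sqrt{L/s_i}$ in each run. Summing
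the counts of Theorem~\ref{th:stage} proves the result.
\end{proof}

\begin{remark}\label{rem:twosided}
If a number $R_0\ge\max\{1,\norm{x^*}\}$ is known, take $\rho=2R_0$ and
$\delta=\epsilon$. Then \eqref{eq:fixed} and $f(u)-f^*\ge-R_0\norm{r(u)}$ give
$\norm{r(u)}\le\epsilon/R_0$ and the two-sided estimate $|f(u)-f^*|\le\epsilon$.
\end{remark}

\begin{remark}\label{rem:cost}
The method does not use the singular vectors of $G$. By \eqref{eq:N}, it also
works with any upper bound in place of $N(\theta)$, for example
$(\norm{G}_2/\theta)^{2/3}$ with the Frobenius norm $\norm{G}_2$, and the counts
then hold with that bound. The integrand in \eqref{eq:H} depends on $\omega$
through one linear form for each piece of $\psi$. The integrals thus have
dimension $\Oh(M)$, independently of $n$ and $m$. They are nevertheless much more
expensive than an iteration of an AL method, and we make no claim about running
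time.
\end{remark}

\section{Adaptive Gaussian smoothed Lagrangian method}\label{sec:adaptive}
In this section we remove the need for a bound on $\norm{x^*}$. The term $\Nb$ in
Theorem~\ref{th:fixed} depends on $\rho$ and $\delta$ only through their ratio.
We therefore increase both at the same rate, so that no trial is more expensive
than the first. The accuracy lost in the objective is recovered by combining two
consecutive trials.

For an integer $j\ge0$, let $u_j$ be the output of R-GSL$(2^{j+1},2^j\epsilon)$,
and let $r_j=\norm{r(u_j)}$. To \emph{test} $j$ means to compute $u_j$. We say
that $j$ is \emph{accepted} if $r_j\le\epsilon$, and \emph{rejected} otherwise.
All tests share the gradient at $\bar u$.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{A-GSL$(\epsilon)$ Algorithm}

\smallskip
\textbf{Initialization:} Test $j=0$. If it is accepted, \textbf{return} $u_0$.
\begin{enumerate}
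\item Test $j=1,2,4,8,\dots$ until an index is accepted.
\item Bisect between the last rejected index and the accepted one. Keep the lower
end rejected and the upper end accepted, until the two ends are $j$ and $j+1$.
\item Choose $t\in[0,1)$ with $tr_j+(1-t)r_{j+1}=\epsilon$. \textbf{Return}
$tu_j+(1-t)u_{j+1}$.
\end{enumerate}
\textbf{End}}}
\end{center}

The bisection does not require acceptance to be monotone in $j$. We can now
state the main result.

\begin{theorem}\label{th:main}
Let $\epsilon>0$ and $R=\min\{\norm{x^*},\,(f^*-\min_Uf)/\epsilon\}$. The
A-GSL$(\epsilon)$ Algorithm returns an $\epsilon$-optimal solution of
\eqref{problem}. It uses $\Oh(1+D\sqrt{L/\epsilon})$ gradients and
\begin{equation}\label{eq:main}
\Oh\Big(D\sqrt{L/\epsilon}+\big(1+\Nb(\epsilon/D)\big)\log\log(4+R)\Big)
\end{equation}
projections onto $U$ and products with $G$ and $G^T$. In \eqref{eq:main}, the
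quantity $\Nb(\epsilon/D)$ may be replaced by
\[
\Big(\frac{D\norm{G}_q}\epsilon\Big)^{\frac q{q+1}}
\qquad\text{or by}\qquad
\frac{D\sigma_{k+1}}\epsilon+(k+1)\log^2\Big(2+\frac{D\norm{G}}\epsilon\Big),
\]
for any $q\in[1,\infty]$ and any integer $k\ge0$.
\end{theorem}

\begin{proof}
By \eqref{eq:fixed}, every tested index satisfies
\begin{equation}\label{eq:test}
f(u_j)-f^*\le2^j(\epsilon-2r_j).
\end{equation}
In particular, $u_0$ is $\epsilon$-optimal if $0$ is accepted. Otherwise let $u$
be the point returned in Step 3. By convexity, $u\in U$ and
$\norm{r(u)}\le\epsilon$. Inequality \eqref{eq:test} implies
$f(u_i)-f^*\le2^{j+1}(\epsilon-r_i)$ for both $i=j$ and $i=j+1$. Hence
\[
f(u)-f^*\le2^{j+1}\big(\epsilon-tr_j-(1-t)r_{j+1}\big)=0 .
\]

Next we show that every $j$ with $2^j\ge R$ is accepted. If $R=\norm{x^*}$, then
$f(u_j)-f^*\ge-2^jr_j$. If $R=(f^*-\min_Uf)/\epsilon$, then
$f(u_j)-f^*\ge-2^j\epsilon$. In either case \eqref{eq:test} gives
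$r_j\le\epsilon$. So all tested indices are at most $2\log(4+R)$, and there are
$\Oh(\log\log(4+R))$ tests.

By Theorem~\ref{th:fixed}, testing $j$ takes $\Oh(2^{-j/2}D\sqrt{L/\epsilon})$
new gradients and
\[
\Oh\big(1+2^{-j/2}D\sqrt{L/\epsilon}+\Nb(\epsilon/(2D))\big)
\]
projections and products. No index is tested twice, so the factors $2^{-j/2}$
have a bounded sum. Lemma~\ref{lem:N} gives
$\Nb(\epsilon/(2D))\le2\Nb(\epsilon/D)$, as well as the last assertion.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}
In high dimension, $\Omega(D\sqrt{L/\epsilon})$ gradients are needed already for
minimizing $f$ over a ball \cite{NY}. The gradient count of
Theorem~\ref{th:main} is therefore optimal. We now show that both terms of the
projection count are needed, even by a method that knows $f$ and $G$ completely.

\begin{lemma}\label{lem:resist}
Let $T\ge1$, let $E_1,E_2\subset\rset^n$ be orthogonal subspaces of dimensions
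$T+1$ and $2T$, and let $\Pi$ be the orthogonal projector onto $E_1$. Consider a
deterministic rule that chooses each of the queries $w_1,\dots,w_T$ from the
previous answers. There is a polytope $U\subset E_1\oplus E_2$ of diameter at
most $D$ such that $U\cap E_2\ne\emptyset$ and
$\norm{\Pi P_U(w_t)}\ge D/(9T)$ for all $t$.
\end{lemma}

\begin{proof}
Let $\eta=D/(9\sqrt T)$, and let $e_1,\dots,e_{T+1}$ be an orthonormal basis of
$E_1$. We construct vertices $v_t=\xi_t+k_t$, with $\xi_t\in\{\pm\eta e_i\}$ and
$k_t\in E_2$, as the queries arrive. Given $w_t$, choose a unit vector
$d_t\in E_2$ orthogonal to $d_1,\dots,d_{t-1}$ and to $w_1,\dots,w_t$. Set
$k_t=4\eta(2d_1+\dots+2d_{t-1}+d_t)$. Let $C_t$ be the convex hull of
$\xi_1,\dots,\xi_{t-1}$ and of the vectors $\pm\eta e_i$ whose index $i$ has not
yet been used. These sets decrease with $t$, contain $0$, and have diameter at
most $2\eta$.

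Let $u'$ be the projection of $w_t$ onto
$\conv(\{v_1,\dots,v_{t-1}\}\cup(C_t+k_t))$. Write $u'$ as a convex combination
that gives weight $\chi$ to a point $\xi'+k_t$ with $\xi'\in C_t$, and the rest
to $v_1,\dots,v_{t-1}$. Let $\xi_t$ be one of the listed generators of $C_t$ that
maximizes $\ip{w_t-u'}\cdot$. We answer the query with the projection $u$ of
$w_t$ onto $\conv\{v_1,\dots,v_t\}$.

At the end, put $v_{T+1}=8\eta(d_1+\dots+d_T)\in E_2$, $\xi_{T+1}=0$ and
$U=\conv\{v_1,\dots,v_{T+1}\}$. The squared diameter of $U$ is at most
$4\eta^2+64\eta^2T\le D^2$. For each answer $u$, the vector $\Pi u$ is a convex
combination of at most $T$ orthogonal vectors of length $\eta$. Hence
$\norm{\Pi u}\ge\eta/\sqrt T=D/(9T)$.

It remains to check that $u=P_U(w_t)$. The optimality conditions of the two
projections give
\[
\ip{w_t-u'}{u-u'}\le0,\qquad\ip{w_t-u}{u'+\chi(\xi_t-\xi')-u}\le0 .
\]
Adding them and using $\ip{w_t-u'}{\xi_t-\xi'}\ge0$, we get
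$\norm{u-u'}^2\le\chi\ip{u-u'}{\xi_t-\xi'}$. Thus $\norm{u-u'}\le2\eta\chi$. For
$j>t$, the vector $v_j-v_t$ equals $\xi_j-\xi_t+4\eta d_t$ plus a combination of
$d_{t+1},\dots,d_T$, and the latter vectors are orthogonal to $w_t-u$. Since
$\xi_j\in C_t$ and $\ip{w_t-u'}{d_t}=-4\eta\chi$,
\[
\ip{w_t-u}{v_j-v_t}\le\ip{w_t-u'}{\xi_j-\xi_t+4\eta d_t}+6\eta\norm{u-u'}
\le-16\eta^2\chi+12\eta^2\chi\le0 .
\]
We also have $\ip{w_t-u}{v_i-u}\le0$ for $i\le t$. So this inequality holds at
every vertex of $U$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $g$ be in the range of $G$, and let $T\ge1$ be an integer with
$\dim\ker G\ge3T+1$. Suppose that
\[
D\sigma_{T+1}>9T\epsilon\qquad\text{or}\qquad LD^2>162\,T^2\epsilon .
\]
Consider a deterministic method that knows $f$, $G$ and $g$, accesses $U$ only by
projections, and returns an $\epsilon$-optimal solution under
Assumption~\ref{ass}. Then it makes at least $T$ projections on some instance
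with $x^*=0$.
\end{theorem}

\begin{proof}
After a translation, we may assume $g=0$. Suppose that the method always makes
at most $T-1$ projections on such instances, and treat its output as one more
query. An output $u\in U$ equals its own projection, so Lemma~\ref{lem:resist}
gives $\norm{\Pi u}\ge D/(9T)$. In the first case, take $f=0$, let $E_1$ be
spanned by the first $T+1$ right singular vectors of $G$, and take
$E_2\subset\ker G$. Then $\norm{Gu}\ge\sigma_{T+1}D/(9T)>\epsilon$. In the second
case, take $E_1,E_2\subset\ker G$ and $f(u)=\frac L2\norm{\Pi u}^2$. Then $f^*=0$
and $f(u)\ge LD^2/(162T^2)>\epsilon$. Both instances are feasible and have
$f^*=\min_Uf$, so $x^*=0$ is an optimal multiplier. This is a contradiction.
\end{proof}

Apply the theorem to matrices with $T+1$ equal nonzero singular values. It shows
that on the class $\norm{G}_q\le\sigma$, in high dimension and for small
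$\epsilon$, the number of projections is at least of order
$D\sqrt{L/\epsilon}+(D\sigma/\epsilon)^{q/(q+1)}$. For bounded multipliers this
matches Theorem~\ref{th:main} up to a constant. For an individual matrix with a
sufficiently large kernel, take the largest $T\ge0$ with
$D\sigma_{T+1}>9T\epsilon$, and use $k=T+1$ in Theorem~\ref{th:main}. The two
bounds then differ, for bounded multipliers, by at most a factor of order
$\log^2(2+D\norm{G}/\epsilon)$.

\section{Comparison with other complexity results}\label{sec:compare}
Under Assumption~\ref{ass} and $2\le\norm{x^*}<\infty$, the main theorem of
Patrascu, Necoara and Tran-Dinh \cite{PNT} gives
\[
\log\Big(\frac{16\norm{x^*}^2}\epsilon\Big)\sqrt{\frac{24LD^2}\epsilon}
+\frac{80\sqrt3\,D\norm{G}\norm{x^*}}\epsilon
\]
projections, each accompanied by a gradient. Theorem~\ref{th:main} has the same
oracles and the same optimality criterion. It removes the logarithm, replaces
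$\norm{x^*}$ by $\log\log(4+\norm{x^*})$, and replaces $D\norm{G}/\epsilon$ by
$1+\Nb(\epsilon/D)$. It also makes the number of gradients independent of $G$ and
$x^*$. Our absolute constants are larger, and so is the work between oracle
calls.

The best bounds known to us in terms of $\norm{G}$ and a bound $R_0$ on the
multiplier come from accelerated gradient sliding \cite{LanOuy}. They are
$\Oh(D\sqrt{L/\epsilon})$ gradients and
$\Oh(D\sqrt{L/\epsilon}+D\norm{G}R_0/\epsilon)$ projections and products.
Remark~\ref{rem:twosided} with $q=\infty$ recovers them. Level-set methods
\cite{ZCXZ,DLL} avoid the factor $R_0$ for the one-sided criterion, at the price
of a factor $\log(1/\epsilon)$ and of projections onto $U$ intersected with
linear constraints. Recent AL methods \cite{BurLia,SGW} find approximate KKT
points, which is a different criterion, and their complexity is still of order
$1/\epsilon$. The lower bound of Ouyang and Xu \cite{OuyXu} does not conflict with
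our results. Its matrices have many singular values comparable to $\norm{G}$,
and its dependence on $\norm{x^*}$ concerns $|f(u)-f^*|$.

The closest earlier result is that of Xu \cite{Xu22}; see also \cite{UKKL}. He
applies a cutting-plane method to the multipliers of $m$ constraints, which may
be nonlinear. His bound is the complexity of an accelerated gradient method
multiplied by $m$ and by logarithmic factors. For linear constraints,
Theorem~\ref{th:main} with $k=m$ replaces this product by a sum. For a linear
objective, iteration bounds in terms of the codimension alone were given by Lee,
Sidford and Wong \cite{LSW}. As an example, let $\sigma_i=1/i$ for $i\le m$, with
$m\ge\epsilon^{-1/2}$, and let $L$, $D$ and $\norm{x^*}$ be of order one. The
earlier bounds quoted above for smooth $f$ are then of order at least
$1/\epsilon$ projections. Since $\sum_i\ln_+(t/i)\le t$, we have
$N(\theta)\le\theta^{-1/2}$, so Theorem~\ref{th:main} gives
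$\Oh(\epsilon^{-1/2})$ calls to each of the three oracles.

Karmarkar, O'Carroll and Sidford \cite{KOS1} showed that Schatten norm bounds
reduce the number of matrix-vector products for composite bilinear games, and in
\cite{KOS2} they obtained $\widetilde\Oh(\epsilon^{-2/3})$ products for matrix
games. The gain from spectral decay in such problems is thus not new. Those
results count products only. What we add is that the gain extends to projections
and is compatible with the optimal number of gradients of a black-box objective.
Related gains from the geometry of the domain, for a single convex function, are
studied in \cite{BGMM,LGD}.

Several of our tools come from earlier work. Cutting a log-concave measure at its
mean is the center-of-gravity method \cite{Gru,NY}, and its use with a prior
distribution appears in \cite{GNT}. Serious steps, null steps and levels come
from bundle methods \cite{LNN}. The two proximal centers moving at different
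speeds come from gradient sliding \cite{Lan16,ZhaJai}. The convex hull of
quadratic upper models is the interpolant of \cite{THG}, and the master problem
is modeled on the forward-backward envelope \cite{PatBem}. Lemma~\ref{lem:chain}
is an instance of the link between Gaussian small ball probabilities and entropy
\cite{KueLi}. Lemma~\ref{lem:resist} adapts the resisting oracle of \cite{NY};
for lower bounds with proximal oracles, see \cite{WooSre}.

\section{Concluding remarks}
We have shown that, for linearly constrained smooth convex problems, the cost of
acceleration and the cost of locating the multiplier add. The resulting method
uses the optimal number of gradients, and for bounded multipliers it also uses
the optimal number of projections on every Schatten ball. We have not determined
whether the squared logarithm for matrices of low rank, or the factor
$\log\log(4+R)$, can be reduced while keeping the optimal number of gradients.
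We have also not analyzed inexact solutions of the master problem, which a
practical implementation would require.

\begin{thebibliography}{99}
\bibitem{Xu22} Y. Xu, First-order methods for problems with $O(1)$ functional
constraints can have almost the same convergence rate as for unconstrained
problems, arXiv:2010.02282, 2020.
\end{thebibliography}

\end{document}
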